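\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\Ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Price of Clustering in Linear\\ Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered over-the-air federated learning replaces the server by cluster-heads that collect and broadcast analog signals. We determine how much this architecture loses against the best linear protocol, which may use interference, beamforming and feedback in any way. We consider $K$ clients with smooth strongly convex losses on an arbitrary connected Gaussian network, with known static real reciprocal gains and a network-wide energy budget. As the horizon $T$ grows, the minimax error is of order $1/T$ both for linear and for clustered linear protocols. For each class, we express the constant through two convex programs over network Laplacians. The expression is exact for condition number $\kappa=1$, that is, for distributed mean estimation, and is within a factor $(\kappa+3)/2$ in general. We then prove that, for arbitrary gain magnitudes and independent random signs, clustering increases the channel term of this expression by a factor $O(\sqrt{\log K})$ with high probability. This order is sharp. Without random signs, the factor can be as large as $K/2$.
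\end{abstract}

\section{Introduction}

Wireless devices hold data that is often too large or too sensitive to upload. Federated learning (FL) lets these devices, called clients, train a common model by exchanging updates. In over-the-air (OTA) FL, the updates are sent as analog signals and the channel adds them. With a server and an error-free downlink, the COTAF algorithm attains error $O(1/T)$ in this way \cite{cotaf}.

Without a server, every exchange is noisy and the clients cannot hold identical models. Decentralised OTA methods therefore run gossip over noisy links \cite{xing}. The method of \cite{michelusi}, which needs no channel knowledge, has squared error $O(1/\sqrt T)$. For plain averaging, noisy gossip and its dependence on the graph are studied in \cite{rajagopal,noorshams,wadayama}.

Madhan-Sohini, Dominic, Shah and Prasad \cite{cwfl} proposed an intermediate architecture, clustered wireless FL (CWFL), in which some clients act as cluster-heads. They state an $O(1/T)$ bound with noisy links between the heads and error-free downlinks. Their argument passes through a recursion whose coefficient exceeds one, and we do not rely on it. More recently, Zheng, Liu and Zhang \cite{zheng} obtained an $O(1/T)$ bound by giving the heads noiseless links. Both works bound the error of a particular algorithm. They leave open the question that motivates clustering: \emph{what is the smallest error that a serverless network can reach with analog signals, and how much is lost by organising it into clusters?}

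An answer requires a lower bound for all protocols, including interactive ones. For optimisation over one link with a noiseless downlink, lower bounds are given in \cite{jha}. Elias \cite{elias} studied linear processing in networks of separate Gaussian links with one input and one output. For two terminals with noisy feedback, the Elias--Butman bound \cite{elias,butman} limits the signal-to-noise ratio of linear schemes, and it is asymptotically attainable \cite{nam}. We know of no earlier matching bounds for networks with interference in which every client has an input and needs the output.

\noindent\textbf{Contributions:} We answer the question for linear protocols, in the limit $T\to\infty$ on a fixed network. The gains are real, reciprocal, static and known, and the energy budget is shared by the network. A protocol is \emph{clustered} if each slot is an uplink to one client or a downlink from one client. Clusters may overlap, and any client may be a head.
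\begin{itemize}
\item We find the constant in the minimax $1/T$ error on every connected network, for linear and for clustered protocols (Theorem~\ref{thm:rate}). It is exact when the condition number is $\kappa=1$, and within a factor $(\kappa+3)/2$ otherwise. The downlink heads should minimise a total effective resistance, and the uplink heads should maximise an algebraic connectivity.
\item For any gain magnitudes and independent random signs, clustering increases the channel term of this constant by a factor $O(\sqrt{\log K})$ with high probability. This order is attained. If the signs are aligned, the factor can be of order $K$ (Theorem~\ref{thm:price}).
\item In dimension $d\gg T^2$, the lower bound holds under arbitrary data-dependent scalar power control (Proposition~\ref{prop:power}). A factor of order $\kappa$ in the upper bound cannot be avoided in general (Proposition~\ref{prop:kappa}).
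\end{itemize}

Several ingredients come from earlier work. Amplifying a small residual at little cost is standard in feedback coding \cite{klw}. Effective resistance governs estimation from relative measurements \cite{barooah}, and its minimisation is studied in \cite{ghosh}. Our two programs are A- and E-optimal design problems \cite{pukelsheim}. Our gradient corrections are control variates, as in \cite{scaffold}. The commutator in our lower bound also defines the Connes distance on a graph \cite{besnard}. The factor $\sqrt{\log K}$ comes from a vector-valued form of Seginer's bound for random sign matrices \cite{seginer,bvh}.

\section{System Model}

There are $K\ge2$ clients. Client $k$ has a $\mu$-strongly convex and $L$-smooth loss $f_k$ on $\mathbb{R}^d$, and $\kappa=L/\mu$. The minimiser $\theta^*$ of $\frac1K\sum_kf_k$ and the gradients $g_k^*=\nabla f_k(\theta^*)$ satisfy
\begin{equation}
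\|\theta^*\|\le\rho,\qquad \frac1K\sum_k\|g_k^*\|^2\le\zeta^2,
\label{eq:class}
\end{equation}
where $\rho,\zeta>0$. Each client may compute $T$ stochastic gradients. Conditionally on everything that precedes it, the error of each gradient has mean zero and second moment at most $\alpha^2$, where $\alpha\ge0$. An \emph{instance} consists of such losses and gradient oracles.

Matrices indexed by clients act on stacks of vectors in $\mathbb{R}^d$ through the Kronecker product with $I_d$, which we suppress. We write $J=\one\one^\top/K$, $\Pi=I-J$ and $[A,B]=AB-BA$. The mean of a stack $x$ is $\bar x$, and $A^+$ is the pseudoinverse. Finally, $\rms{x}=(\Ex\|x\|^2)^{1/2}$.

\subsection{Wireless Network}

The gain matrix $H=(h_{ij})$ is real and symmetric with zero diagonal. Its nonzero entries form a connected graph. There are at most $T$ slots. Each slot has a set of transmitters and a set of listeners, which may overlap. Listener $i$ receives
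\begin{equation}
y_i=\sum_{j\text{ transmits}}h_{ij}x_j+z_i,\qquad z_i\sim N(0,\sigma^2I_d),
\end{equation}
with independent noise. On every instance, the expected energy $\Ex\sum\|x_j\|^2$, summed over clients and slots, must be at most $KPT$.

\subsection{Linear and Clustered Protocols}

A protocol is \emph{linear} if each query point, transmitted vector and final model $\hat\theta_k$ of a client is a linear function of the gradients and channel outputs that this client has already obtained. The coefficients are $d\times d$ matrices. They and the schedule may depend on $H$, $T$, the parameters above and shared randomness, but not on the data. This permits local steps, momentum, gradient tracking, random projections, relaying and beamforming.

A linear protocol is \emph{clustered} if every slot has only one listener or only one transmitter. The schedules of COTAF and CWFL have this form once their downlinks are given separate noisy slots. For the two classes $\pp\in\{\lin,\cl\}$, define
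\begin{equation}
R_\pp(T)=\inf_{\text{protocols in }\pp}\ \sup_{\text{instances}}\ \frac1K\sum_k\Ex\|\hat\theta_k-\theta^*\|^2 .
\end{equation}

\section{Calibrated Wireless Federated Learning}

A \emph{design} is a positive semidefinite $K\times K$ matrix $Q$ of trace one. Let $\cQ_\lin$ be the set of all designs, and $\cQ_\cl$ the set of diagonal designs. Write $Q=\sum_{l=1}^Cv_lv_l^\top$ with $C\le K$. If $Q=\diag(w)$, we use the vectors $\sqrt{w_i}\,e_i$ with $w_i>0$, and call these $C$ clients the heads. Put
\[
B_v=\diag(Hv)-H\diag(v),\qquad\text{so that}\qquad (B_vx)_j=\sum_ih_{ij}v_i(x_j-x_i).
\]
Let $B$ be the vertical stack of $B_{v_1},\dots,B_{v_C}$, and let $\Lambda_Q=B^\top B$. Then $B\one=0$. Since $B_vx=[\diag(x),H]v$ for $x\in\mathbb{R}^K$, we have
\begin{equation}
x^\top\Lambda_Qx=\tr\big(Q\,[\diag(x),H]^\top[\diag(x),H]\big).
\label{eq:form}
\end{equation}
Thus $\Lambda_Q$ is linear in $Q$. For $Q=\diag(w)$, it is the graph Laplacian with conductances $h_{ij}^2(w_i+w_j)$. Define
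\begin{equation}
\tau_\pp=\min_{Q\in\cQ_\pp}\tr\Lambda_Q^+,\qquad \lambda_\pp=\max_{Q\in\cQ_\pp}\lambda_2(\Lambda_Q).
\label{eq:programs}
\end{equation}
Here $\lambda_2$ is the least eigenvalue on $\one^\perp$, and the trace is taken to be infinite if $\lambda_2=0$. Both programs are convex. Their values are attained, finite and positive, because $\lambda_2(\Lambda_{I/K})>0$. Also, $\tau_\pp\ge1/\lambda_\pp$.

A design gives two operations. Each uses $C$ slots and a gain $\gamma>0$, and row $(l,j)$ of $B$ belongs to client $j$.

\emph{Downlink.} In slot $l$, client $i$ sends $\gamma v_{l,i}x_i$. Client $j$ receives $y_{l,j}$ and forms $(Hv_l)_jx_j-y_{l,j}/\gamma$. The result is
\begin{equation}
\mathrm{Down}(x;\gamma)=Bx-z/\gamma,\qquad\text{with energy }\gamma^2\sum_iQ_{ii}\|x_i\|^2 .
\label{eq:down}
\end{equation}

\emph{Uplink.} In slot $l$, client $j$ sends $\gamma u_{l,j}$. Client $k$ forms $\sum_l\big((Hv_l)_ku_{l,k}-v_{l,k}y_{l,k}/\gamma\big)$. The result is
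\begin{equation}
\mathrm{Up}(u;\gamma)=B^\top u-z'/\gamma,\qquad\text{with energy }\gamma^2\|u\|^2,
\label{eq:up}
\end{equation}
where $z'_k=\sum_lv_{l,k}z_{l,k}$. Since $\tr Q=1$, we have $\sum_kz_k'\sim N(0,\sigma^2I_d)$.

For a diagonal design, only the head transmits in a downlink slot and only the head listens in an uplink slot. Both operations are then clustered.

Below, $O(\cdot)$ hides constants that depend on the network, the designs and the model parameters, but not on $T$ or the instance. The notation $\tO(\cdot)$ also hides powers of $\log T$.

\begin{lemma}\label{lem:aux}
Let $\lambda_2(\Lambda_Q)>0$. Each of the maps $J$, $B^+$ and $B\Lambda_Q^+$ can be applied to a random input $x$ using $O(\log T)$ operations with gain $\gamma$. The error in $\rms{\cdot}$ is $\tO(1/\gamma+\rms{x}/T)$, and the expected energy is $\tO(1+\gamma^2\rms{x}^2)$.
\end{lemma}
\begin{proof}
Put $\beta=1/\|\Lambda_Q\|$, $W=I-\beta\Lambda_Q$ and $\ell=\lceil\ln T/(\beta\lambda_2(\Lambda_Q))\rceil$. Then $\|W^\ell-J\|\le1/T$. The three maps are therefore within $O(1/T)$ of $W^\ell$, $\beta\sum_{j<\ell}W^jB^\top$ and $\beta B\sum_{j<\ell}W^j$, respectively. A multiplication by $W$ takes one downlink and one uplink, and adds noise of size $O(1/\gamma)$. As $\|W\|\le1$, the accumulated noise is $O(\ell^2/\gamma)$. Every intermediate vector thus has size $\tO(\rms{x}+1/\gamma)$, which gives the energy bound.
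\end{proof}

Let $N=\lfloor T^{0.3}\rfloor$ and $t_n=n+\lceil\kappa\rceil$. The routine $\mathrm{Train}(\theta^0,c,m,\gamma)$ starts from the stack of local models $\theta^0$ and performs
\begin{equation}
\theta^n=\theta^{n-1}-\frac1{\mu t_n}\,\hat J(g^n-c),\qquad n=1,\dots,N.
\label{eq:train}
\end{equation}
Here $g_k^n$ is the mean of $m$ stochastic gradients at $\theta_k^{n-1}$, and $\hat J$ is the implementation of $J$ in Lemma~\ref{lem:aux} with gain $\gamma$ and the design $Q_1$ below.

Algorithm~\ref{alg} spends almost all its energy on one downlink and one uplink. The downlink measures the disagreement between the local models. The uplink produces corrections $c_k\approx g_k^*$ whose sum is very close to zero. The signals sent afterwards are small, so they can be amplified cheaply.

\begin{algorithm}
\caption{Calibrated wireless FL}\label{alg}
\begin{algorithmic}[1]
\Require Designs $Q_1,Q_2$ attaining $\tau_\pp,\lambda_\pp$, with matrices $B_1,B_2$; gains $\gamma_1,\gamma_2$.
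\State $\theta^{\rm w}\gets\mathrm{Train}(0,0,N^2,N)$.
\State Each client $k$ averages $N^2$ stochastic gradients at $\theta_k^{\rm w}$ to obtain $g_k^{\rm w}$.
\State $\theta^{\rm c}\gets\theta^{\rm w}-B_1^+\,\mathrm{Down}(\theta^{\rm w};\gamma_1)$ with design $Q_1$, applying $B_1^+$ with gain $N^2$.
\State $u\gets B_2\Lambda_{Q_2}^+g^{\rm w}$ with gain $N$, and then $c\gets\mathrm{Up}(u;\gamma_2)$ with design $Q_2$.
\State \Return $\mathrm{Train}(\theta^{\rm c},c,m,N^2)$, where $m=\lfloor(T-N^3-N^2)/N\rfloor$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and Optimality}

Define the statistical term and the channel term by
\begin{equation}
S=\frac{\alpha^2}{K\mu^2},\qquad
\Gamma_\pp(\kappa)=\frac{d\sigma^2}{K^2P}\left(\rho\sqrt{\frac{\kappa+1}{2}\,\tau_\pp}+\frac{\zeta}{\mu\sqrt{\lambda_\pp}}\right)^2,\qquad \Gamma_\pp=\Gamma_\pp(1).
\end{equation}
For a symmetric $K\times K$ matrix $V$, we also put
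\[
\cN_\pp(V)^2=\max_{Q\in\cQ_\pp}\tr(V\Lambda_QV).
\]
Lemmas~\ref{lem:shift}--\ref{lem:signs}, which the proofs use, are stated and proved at the end of this section.

\begin{theorem}\label{thm:rate}
In the model of Section II, for every connected network and $\pp\in\{\lin,\cl\}$,
\[
S+\Gamma_\pp\le\liminf_{T\to\infty}TR_\pp(T)\le\limsup_{T\to\infty}TR_\pp(T)\le\Big(\sqrt S+\sqrt{\Gamma_\pp(\kappa)}\Big)^2\le\frac{\kappa+3}2\,(S+\Gamma_\pp).
\]
If $\kappa=1$, then $TR_\pp(T)\to S+\Gamma_\pp$. Algorithm~\ref{alg} achieves the upper bounds.
\end{theorem}

\begin{proof}
We drop the index $\pp$. The last inequality follows from $\Gamma(\kappa)\le\frac{\kappa+1}2\Gamma$ and the Cauchy--Schwarz inequality.

\emph{Upper bound.} Put
\[
a_1=\frac{(\kappa+1)d\sigma^2\rho^2\tau}{2K},\qquad a_2=\frac{d\sigma^2\zeta^2}{K\mu^2\lambda}.
\]
Split $(1-T^{-1/20})KPT$ into $E_1+E_2$, with $E_i$ proportional to $\sqrt{a_i}$. Choose $\gamma_1^2=E_1/\rho^2$ and $\gamma_2^2=E_2\lambda/(K\zeta^2)$. Both gains are of order $\sqrt T$. All error terms below are measured in $\rms{\cdot}$.

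In line 1, Lemma~\ref{lem:train} applies with $\varepsilon=0$, $\phi=\theta^*$ and $s=O(1)$. Hence $\theta^{\rm w}=\one\theta^*+\tO(1/N)$, and so $g^{\rm w}=g^*+\tO(1/N)$.

The downlink in line 3 uses expected energy at most $E_1(1+\tO(1/N))$. Its output has size $\tO(1/N)$, because $B_1\one=0$. Since $B_1^+B_1=\Pi$, Lemma~\ref{lem:aux} gives
\[
\theta^{\rm c}=J\theta^{\rm w}+B_1^+z/\gamma_1+\tO(N^{-2}).
\]
Now $\|B_1^+\|_F^2=\tau$ and $\tO(N^{-2})=o(T^{-1/2})$. The disagreement $\varepsilon=\Pi\theta^{\rm c}$ therefore satisfies
\begin{equation}
\frac{\kappa+1}{2K}\,\Ex\|\varepsilon\|^2=\frac{a_1}{E_1}+o(1/T).
\label{eq:eps}
\end{equation}

In line 4, $u=B_2\Lambda_{Q_2}^+g^*+\tO(1/N)$. As $g^*$ has mean zero, the main term has squared norm $g^{*\top}\Lambda_{Q_2}^+g^*\le K\zeta^2/\lambda$, and $B_2^\top$ maps it to $g^*$. Thus the uplink uses expected energy at most $E_2(1+\tO(1/N))$, and $c=g^*+\tO(1/N)$. Because $\one^\top B_2^\top=0$, the error in $u$ does not affect $\bar c$. By \eqref{eq:up},
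\begin{equation}
\frac{\Ex\|\bar c\|^2}{\mu^2}=\frac{d\sigma^2}{K^2\gamma_2^2\mu^2}=\frac{a_2}{E_2}.
\label{eq:cbar}
\end{equation}

In line 5, Lemma~\ref{lem:train} applies with $s=\tO(1/N)$ and $mN=(1-o(1))T$. The output is
\[
\hat\theta=\one\phi+\varepsilon+\one\eta+o(T^{-1/2}),\qquad \rms{\eta}\le\sqrt{S/T}+o(T^{-1/2}).
\]
By Lemma~\ref{lem:shift}, \eqref{eq:eps} and \eqref{eq:cbar},
\[
\frac1K\Ex\|\one(\phi-\theta^*)+\varepsilon\|^2\le\frac{a_1}{E_1}+\frac{a_2}{E_2}+o(1/T)=\frac{\Gamma(\kappa)+o(1)}{T}.
\]
The triangle inequality gives the stated upper bound. If $\kappa=1$, the last part of Lemma~\ref{lem:train} makes the cross term $o(1/T)$, which gives $S+\Gamma$.

The remaining operations use energy $\tO(N^3)=\tO(T^{0.9})$ in total. There are $\tO(N)$ slots and at most $T$ gradients per client. All budgets are therefore met for large $T$.

\emph{Lower bound.} Fix $\delta>0$, and take $V_1,V_2$ from Lemma~\ref{lem:dual}. Perturb $V_2$ so that it is positive definite on $\one^\perp$, while $V_2\one=0$, $\tr V_2^2=1$ and $\cN(V_2)^2\le\lambda+\delta$. Write $V_2^2=\sum_{l=1}^{K-1}s_lu_lu_l^\top$ with orthonormal $u_l\perp\one$. Let $\omega_0,\dots,\omega_{K-1}$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Consider the random instance
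\[
f_k(\theta)=\frac\mu2\|\theta-b_k\|^2,\qquad b=\rho\,\one\otimes\omega_0+\frac{\zeta\sqrt K}{\mu}\sum_l\sqrt{s_l}\,u_l\otimes\omega_l,
\]
with independent gradient errors $\xi\sim N(0,\alpha^2I_d/d)$. Every realisation satisfies \eqref{eq:class}. The covariance of $b$ is $(\rho^2\one\one^\top+K\zeta^2V_2^2/\mu^2)\otimes I_d/d$, which is positive definite.

Fix a protocol and condition on its shared randomness. A gradient call at client $k$ is linearly equivalent to a sample $b_k-\xi/\mu$. Hence the stack $x$ of all transmissions and the output have the form
\[
x=Xb+(\text{terms in }z,\xi),\qquad \hat\theta=Ab+Uz+(\text{terms in }\xi).
\]
Let $\bar A$ be the $K\times K$ matrix with entries $\tr(A_{ik})/d$. The conditional error is the sum of three parts, due to $b$, $\xi$ and $z$.

The part due to $b$ is at least $c_1\|\bar A-J\|_F^2$, where $c_1>0$ does not depend on $T$, $d$ or the protocol.

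In $\hat\theta_i$, the coefficients of the at most $T$ samples of client $k$ add up to $A_{ik}$. By Cauchy--Schwarz, the part due to $\xi$ is at least $\alpha^2\|A\|_F^2/(d\mu^2KT)\ge S\|\bar A\|_F^2/T$.

The part due to $z$ is $\sigma^2\|U\|_F^2/K=D_1+D_2$, and the conditional energy is at least $\mathcal E_1+\mathcal E_2$, where
\[
D_1=\frac{\sigma^2\|\Pi U\|_F^2}{K},\quad D_2=\frac{\sigma^2\|\one^\top U\|_F^2}{K^2},\quad
\mathcal E_1=\frac{\rho^2\|X\one\|_F^2}{d},\quad \mathcal E_2=\frac{K\zeta^2\|XV_2\|_F^2}{\mu^2d}.
\]
To relate these quantities, define two linear functionals:
\[
\ell_1(\bar A)=\sum_le_l^\top\Pi\,[\diag(V_1e_l),\bar A]\,\one,\qquad
\ell_2(\bar A)=\sum_l\one^\top[\diag(V_2e_l),\bar A]\,V_2e_l .
\]
Since $JV_1=JV_2=0$, we have $\ell_1(J)=\tr V_1=\tau$ and $\ell_2(J)=-\tr V_2^2=-1$. Replacing $\bar A$ by $A$ in either sum gives a $d\times d$ matrix with trace $d\,\ell_i(\bar A)$. Insert the identity \eqref{eq:comm} of Lemma~\ref{lem:comm} into this matrix. Then Cauchy--Schwarz and \eqref{eq:commnorm} give
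\[
d|\ell_1(\bar A)|\le\sqrt\tau\,\|\Pi U\|_F\|X\one\|_F,\qquad
d|\ell_2(\bar A)|\le\sqrt{\lambda+\delta}\,\|\one^\top U\|_F\|XV_2\|_F .
\]
It follows that
\begin{equation}
\sqrt{(D_1+D_2)(\mathcal E_1+\mathcal E_2)}\ge\sqrt{D_1\mathcal E_1}+\sqrt{D_2\mathcal E_2}\ge\sqrt{\frac{d\sigma^2}{K}}\left(\frac{\rho|\ell_1(\bar A)|}{\sqrt\tau}+\frac{\zeta|\ell_2(\bar A)|}{\mu\sqrt{\lambda+\delta}}\right).
\label{eq:product}
\end{equation}

It suffices to consider a sequence of protocols with $T\to\infty$ and error $O(1/T)$. The part due to $b$ forces $\bar A\to J$ in mean square over the shared randomness. As $\|J\|_F=1$, the expected part due to $\xi$ is at least $(S-o(1))/T$. Take expectations in \eqref{eq:product}, and use Cauchy--Schwarz and $\Ex(\mathcal E_1+\mathcal E_2)\le KPT$. This yields
\[
T\,\Ex(D_1+D_2)\ge\frac{d\sigma^2}{K^2P}\left(\rho\sqrt\tau+\frac{\zeta}{\mu\sqrt{\lambda+\delta}}\right)^2-o(1).
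\]
Adding the parts and letting $\delta\to0$ completes the proof.
\end{proof}

We now compare the two classes. Clearly $\Gamma_\lin\le\Gamma_\cl$. By Theorem~\ref{thm:rate}, the ratio $\Gamma_\cl/\Gamma_\lin$ is the limit of $R_\cl(T)/R_\lin(T)$ when $\kappa=1$ and $\alpha=0$. We say that $H$ has \emph{random signs} if the magnitudes $|h_{ij}|$ are fixed and the signs for $i<j$ are independent and uniform. The protocol is chosen after the signs are drawn. By conditioning, this covers independent centred Gaussian gains with any path losses.

\begin{theorem}\label{thm:price}
There is an absolute constant $c_0$ such that the following hold.
\begin{enumerate}
\item[(a)] For any connected choice of magnitudes and random signs, with probability at least $1-1/K$,
\[
\Gamma_\cl\le c_0\sqrt{\ln K}\;\Gamma_\lin\qquad\text{and}\qquad \limsup_{T\to\infty}\frac{R_\cl(T)}{R_\lin(T)}\le\frac{\kappa+3}2\,c_0\sqrt{\ln K}.
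\]
\item[(b)] For infinitely many $K$, there are magnitudes for which random signs give $\Gamma_\cl\ge\frac16\sqrt{\ln K}\,\Gamma_\lin$ with probability at least $1-1/K$.
\item[(c)] For arbitrary signs, $\Gamma_\cl\le\Delta\Gamma_\lin$, where $\Delta$ is the maximum degree. If $h_{ij}=1$ for all $i\ne j$, then $\Gamma_\cl\ge\frac K2\Gamma_\lin$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $V_1,V_2$ from Lemma~\ref{lem:dual} for the clustered class. They can be chosen as functions of the magnitudes alone. Suppose that $\cN_\lin(V_i)^2\le\chi\,\cN_\cl(V_i)^2$ for $i=1,2$. Applying \eqref{eq:weak} to the linear class gives
\[
\tau_\cl^2=(\tr V_1)^2\le\tau_\lin\,\chi\,\tau_\cl,\qquad \lambda_\lin\le\chi\lambda_\cl .
\]
Hence $\Gamma_\cl\le\chi\Gamma_\lin$. Lemma~\ref{lem:signs} always allows $\chi=\Delta$. Under random signs, it allows $\chi=c_0\sqrt{\ln K}$ with probability at least $1-2K^{-2}\ge1-1/K$. Together with Theorem~\ref{thm:rate}, this proves (a) and the first part of (c).

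Next, let all gains equal one. Every diagonal design has $\tr\Lambda_Q=2(K-1)$, so $\tau_\cl\ge(K-1)/2$ and $\lambda_\cl\le2$. The design $Q=J$ has $\Lambda_Q=K\Pi$, so $\tau_\lin\le(K-1)/K$ and $\lambda_\lin\ge K$. This completes (c).

For (b), let $r\ge2$, $n=4^{r^2}$ and $K=2rn$. Divide the clients into two equal sides. Join all pairs within a side with a large magnitude $h$. Join the sides by $n$ vertex-disjoint complete $r\times r$ bipartite blocks with magnitude one. Let $u$ equal $K^{-1/2}$ on one side and $-K^{-1/2}$ on the other. Each client has $r$ neighbours on the opposite side, so every diagonal design has $u^\top\Lambda_Qu=4r/K$. Thus
\[
\tau_\cl\ge1/\lambda_\cl\ge K/(4r).
\]

With probability at least $1-\exp(-2^{r^2})\ge1-1/K$, some block has only positive signs. Let $v$ equal $r^{-1/2}$ on the left half of that block and zero elsewhere. Let $B'$ consist of the $r$ rows of $B_v$ indexed by the right half. These rows do not depend on $h$, and $\|B'u\|^2=4r^2/K$. For $Q=\frac12(vv^\top+I/K)$,
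\[
\Lambda_Q\succeq\tfrac12B'^\top B'+\frac{h^2}K\Lambda_0,
\]
where $\Lambda_0$ is the unit-weight Laplacian of the two cliques. Its kernel in $\one^\perp$ is spanned by $u$. As $h\to\infty$, the least eigenvalue of the right side on $\one^\perp$ therefore tends to $2r^2/K$, and the others tend to infinity. The spectrum of the right side does not depend on which block was chosen. So for a large enough $h$, fixed in advance,
\[
1/\lambda_\lin\le\tau_\lin\le K/r^2 .
\]
We obtain $\Gamma_\cl/\Gamma_\lin\ge r/4$. Since $\ln K\le2r^2$, this proves (b).
\end{proof}

The precoders of \cite{cotaf,cwfl} depend on the size of the updates, and hence on the instance. In high dimension, such dependence cannot beat the lower bound.

\begin{proposition}\label{prop:power}
Let the coefficients be scalars, but let them and the schedule be arbitrary measurable functions of the instance and of all past and future noise. Suppose that $T\to\infty$ and $d/T^2\to\infty$, with $d\sigma^2/P$, $H$, $\mu$, $L$, $\rho$, $\zeta$ and $\alpha$ fixed. Then the lower bound of Theorem~\ref{thm:rate} still holds for both classes.
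\end{proposition}

\begin{proof}
Use the same random instance. Every signal is a scalar combination of at most $n=K(2T+1)$ independent isotropic vectors: the $\omega_l$, the gradient errors and the channel noises. Normalise each to have unit second moment. Their Gram matrix $\mathcal G$ satisfies $\Ex\|\mathcal G-I\|_F^2\le2n^2/d\to0$. Thus $\mathcal G\succeq(1-\delta)I$ on an event whose probability tends to one.

On this event, simultaneously for all coefficients, the realised error and energy are at least $1-\delta$ times the conditional values computed in the proof of Theorem~\ref{thm:rate}. Error $O(1/T)$ therefore forces $\bar A\to J$ in probability. The bound on the part due to $\xi$ and inequality \eqref{eq:product} hold for every value of the coefficients and the schedule. Take their expectations on this event, conclude as before using Fatou's lemma, and let $\delta\to0$.
\end{proof}

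\begin{proposition}\label{prop:kappa}
Let $K=d=2$, $h_{12}=1$, $\alpha=0$ and $\zeta=\mu\rho$. Then $\liminf_{T\to\infty}TR_\lin(T)\ge\frac{(\kappa-1)^2}{128\kappa}\,\Gamma_\lin$.
\end{proposition}

\begin{proof}
Here $\tau_\lin=1/2$ and $\lambda_\lin=2$, so $\Gamma_\lin=\sigma^2\rho^2/P$. Put $u_{1,2}=(\sqrt\kappa,\pm1)^\top/\sqrt{\kappa+1}$ and $M_k=\mu I+(L-\mu)u_ku_k^\top$. Take
\[
f_k(\theta)=\tfrac12\theta^\top M_k\theta-b_k^\top\theta,\qquad b_k=\rho M_k\omega_0+(-1)^k\zeta\omega_1 .
\]
Then $\theta^*=\rho\omega_0$, and \eqref{eq:class} holds. The covariance of $b$ is positive definite. As before, error $O(1/T)$ forces $A_{12}\to(M_1+M_2)^{-1}$ in mean square.

Let $Y$ be the vertical stack of $M_1$ and $M_2$. The conditional error is at least $\sigma^2\|U\|_F^2/2$, and the conditional energy is at least $\rho^2\|XY\|_F^2/2$. Identity \eqref{eq:comm} with $\Phi=\diag(1,0)$ gives $\|A_{12}M_2\|\le\|U\|_F\|XY\|_F$. The $(2,1)$ entry of $(M_1+M_2)^{-1}M_2$ has modulus $(\kappa-1)/(4\sqrt\kappa)$. By Cauchy--Schwarz, the product of expected error and expected energy is at least $\sigma^2\rho^2(\kappa-1)^2/(64\kappa)-o(1)$. The energy is at most $2PT$, and the claim follows.
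\end{proof}

We now prove the lemmas.

\begin{lemma}[Perturbed minimiser]\label{lem:shift}
Let $\sum_k\varepsilon_k=0$, and let $\phi$ minimise $\tilde F(\theta)=\frac1K\sum_kf_k(\theta+\varepsilon_k)-\langle\bar c,\theta\rangle$. Then
\[
\frac1K\|\one(\phi-\theta^*)+\varepsilon\|^2\le\frac{\|\bar c\|^2}{\mu^2}+\frac{\kappa+1}{2K}\|\varepsilon\|^2 .
\]
\end{lemma}
\begin{proof}
Put $x=\phi-\theta^*$ and $q_k=\nabla f_k(\phi+\varepsilon_k)-g_k^*-\mu(x+\varepsilon_k)$. The function $f_k-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Hence $\|q_k\|^2\le(L-\mu)\langle q_k,x+\varepsilon_k\rangle$, which implies $-\langle q_k,x\rangle\le(L-\mu)\|\varepsilon_k\|^2/4$. Stationarity of $\phi$ reads $\mu x=\bar c-\bar q$. Therefore
\[
\mu\|x\|^2\le\frac\mu2\|x\|^2+\frac{\|\bar c\|^2}{2\mu}+\frac{L-\mu}{4K}\|\varepsilon\|^2 .
\]
Solve for $\|x\|^2$ and add $\|\varepsilon\|^2/K$.
\end{proof}

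\begin{lemma}[Training]\label{lem:train}
Consider $\mathrm{Train}(\theta^0,c,m,\gamma)$ for large $T$. Let $\varepsilon=\Pi\theta^0$, and let $\phi$ be as in Lemma~\ref{lem:shift}. Put
\[
s=\rms{\theta^0-\one\theta^*}+\rms{c-g^*}+m^{-1/2},\qquad \eta=\bar\theta^N-\phi .
\]
The expected energy is $\tO(N(1+\gamma^2s^2))$, and
\[
\rms{\Pi\theta^N-\varepsilon}=\tO(1/\gamma+s/T),\qquad \rms{\eta}\le\sqrt{S/(mN)}+\tO(1/\gamma+s/N).
\]
If $\kappa=1$, then $\eta$ is within $\tO(1/\gamma+s/N)$ of a vector that has mean zero given $(\theta^0,c)$.
\end{lemma}
\begin{proof}
Let $M=\max_{n\le N}\rms{\theta^n-\one\theta^*}$, which is finite. Each input $g^n-c$ has size $O(M+s)$. By Lemma~\ref{lem:aux}, each use of $\hat J$ has error at most $\delta=\tO(1/\gamma+(M+s)/T)$. Since $\sum_n1/t_n=O(\log T)$, \eqref{eq:train} gives $\rms{\Pi\theta^n-\varepsilon}=\tO(\delta)$. By smoothness,
\[
\bar\theta^n=\bar\theta^{n-1}-\frac{\nabla\tilde F(\bar\theta^{n-1})+\xi^n+r^n}{\mu t_n},\qquad \rms{r^n}=\tO(\delta).
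\]
Here $\xi^n$ is the averaged gradient error. It has conditional mean zero and second moment at most $\alpha^2/(Km)$.

The step size is at most $1/L$, so an exact gradient step contracts the distance to $\phi$ by the factor $1-1/t_n=t_{n-1}/t_n$. Thus $x_n=t_n\rms{\bar\theta^n-\phi}$ satisfies
\[
x_n\le\sqrt{x_{n-1}^2+S/m}+\tO(\delta).
\]
By induction, $x_n\le x_0+\sqrt{nS/m}+n\,\tO(\delta)$. Lemma~\ref{lem:shift} gives $\rms{\phi-\theta^*}=O(s)$ and $x_0=O(s)$. It follows that $M=O(s)+\tO(\delta)$. Absorbing the term $\tO(M/T)$ gives $M=\tO(s+1/\gamma)$ and $\delta=\tO(1/\gamma+s/T)$. The error bounds follow, and Lemma~\ref{lem:aux} gives the energy bound.

If $\kappa=1$, then $\nabla\tilde F(\theta)=\mu(\theta-\phi)$. Hence $t_N\eta=t_0(\bar\theta^0-\phi)-\mu^{-1}\sum_n(\xi^n+r^n)$, which proves the last claim.
\end{proof}

\begin{lemma}[Commutator identity]\label{lem:comm}
Fix the coefficients and schedule of a protocol in class $\pp$. Suppose that each gradient of client $k$ is a fixed linear function of its query point and $b_k$, plus noise, and define $X,A,U$ as above. Let $\bH$ be the channel matrix over all slots. It is block diagonal, and its block for a slot is $H$ with the rows of non-listeners and the columns of non-transmitters set to zero. Let $\Phi$ multiply every variable of client $k$ by a scalar $\varphi_k$. Then
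\begin{equation}
[\Phi,A]=U\,[\Phi,\bH]\,X.
\label{eq:comm}
\end{equation}
Moreover, for symmetric $V$ and $\mathbf M_l=[\diag(Ve_l),\bH]$,
\begin{equation}
\Big\|\sum_l\mathbf M_l^\top\mathbf M_l\Big\|\le\cN_\pp(V)^2,\qquad \Big\|\sum_l\mathbf M_l\mathbf M_l^\top\Big\|\le\cN_\pp(V)^2 .
\label{eq:commnorm}
\end{equation}
\end{lemma}
\begin{proof}
With the gradient noise set to zero, the protocol reads
\[
x=Gb+Fy,\qquad y=\bH x+z,\qquad \hat\theta=G'b+F'y.
\]
The maps $G,F,G',F'$ describe local processing, so they commute with $\Phi$. By causality, $\bH F$ is nilpotent. We have $X=G+F\bH X$, $A=G'+F'\bH X$ and $U=F'(I-\bH F)^{-1}$. The product rule gives
\[
[\Phi,\bH X]=[\Phi,\bH]X+\bH[\Phi,X]=[\Phi,\bH]X+\bH F[\Phi,\bH X].
\]
Solving for $[\Phi,\bH X]$ and multiplying by $F'$ proves \eqref{eq:comm}.

Let $M_l=[\diag(Ve_l),H]$, and let $V_{i\cdot}$ denote the $i$-th row of $V$. By \eqref{eq:form},
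\begin{equation}
\cN_\lin(V)^2=\Big\|\sum_lM_l^\top M_l\Big\|,\qquad \cN_\cl(V)^2=\max_i\sum_jh_{ij}^2\|V_{i\cdot}-V_{j\cdot}\|^2 .
\label{eq:norms}
\end{equation}
It suffices to check \eqref{eq:commnorm} in one slot. There, $\mathbf M_l$ is $M_l$ multiplied on both sides by coordinate projections that do not depend on $l$. Since $M_l$ is antisymmetric, both bounds follow for $\pp=\lin$. In a clustered slot, only one row or one column survives. Both norms are then at most the sum over $l$ of the squared norms of this row or column, which is at most $\cN_\cl(V)^2$.
\end{proof}

\begin{lemma}[Design duality]\label{lem:dual}
For either class, there are positive semidefinite matrices $V_1,V_2$ with $V_1\one=V_2\one=0$ and
\[
\tr V_1=\tau,\quad \cN(V_1)^2=\tau,\qquad \tr V_2^2=1,\quad \cN(V_2)^2=\lambda .
\]
Moreover, every symmetric $V$ with $V\one=0$ satisfies
\begin{equation}
(\tr V)^2\le\tau\,\cN(V)^2,\qquad \lambda\tr V^2\le\cN(V)^2 .
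\label{eq:weak}
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ attain $\tau$, and put $V_1=\Lambda_Q^+$. The derivative of $\tr\Lambda_Q^+$ towards any design $Q'$ in the class is $\tau-\tr(V_1\Lambda_{Q'}V_1)$. It is nonnegative, and it vanishes for $Q'=Q$. Hence $\cN(V_1)^2=\tau$.

Next, $\lambda=\max_Q\min_\Sigma\tr(\Lambda_Q\Sigma)$, where $\Sigma\succeq0$, $\Sigma\one=0$ and $\tr\Sigma=1$. Exchange the maximum and the minimum by the minimax theorem, and let $V_2$ be the square root of a minimising $\Sigma$.

Finally, whenever $\lambda_2(\Lambda_Q)>0$, Cauchy--Schwarz gives $(\tr V)^2\le\tr\Lambda_Q^+\cdot\tr(V\Lambda_QV)$. Also $\lambda_2(\Lambda_Q)\tr V^2\le\tr(V\Lambda_QV)$. Choosing the optimal $Q$ in each gives \eqref{eq:weak}.
\end{proof}

\begin{lemma}[Random signs]\label{lem:signs}
For symmetric $V$, we always have $\cN_\lin(V)\le\sqrt\Delta\,\cN_\cl(V)$. If $V$ is fixed and $H$ has random signs, then $\cN_\lin(V)\le c_2(\ln K)^{1/4}\cN_\cl(V)$ with probability at least $1-K^{-2}$, where $c_2$ is an absolute constant.
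\end{lemma}
\begin{proof}
We use \cite[Theorem 1.1]{bvh}. Let $Z$ be a symmetric $K\times K$ matrix with independent entries $Z_{ij}\sim N(0,\beta_{ij}^2)$ for $i\le j$. Then, for an absolute constant $c_3$,
\begin{equation}
\Ex\|Z\|\le c_3\Big(\max_i\big(\textstyle\sum_j\beta_{ij}^2\big)^{1/2}+\max_{i,j}|\beta_{ij}|\sqrt{\ln K}\Big).
\label{eq:bvh}
\end{equation}
The splitting below follows the derivation of Seginer's bound in the same paper.

By \eqref{eq:norms} and antisymmetry, $\cN_\lin(V)=\|M\|$, where $M$ is the block matrix whose $(i,j)$ block is the row vector $h_{ij}(V_{i\cdot}-V_{j\cdot})$. Let $a_{ij}=a_{ji}$ be the length of this block, and put $s=\cN_\cl(V)$. Then $\sum_ja_{ij}^2\le s^2$ for every $i$. We have $\|M\|\le\|(a_{ij})\|\le\max_i\sum_ja_{ij}\le\sqrt\Delta\,s$, which is the first claim.

For the second claim, assume $s>0$, and put $p=\lceil\ln K\rceil$ and $t=sp^{-1/4}$. Write $M=M'+M''$, where $M''$ keeps the blocks with $a_{ij}>t$. The row-sum bound gives $\|M''\|\le s^2/t=sp^{1/4}$.

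Expand $\Ex\tr(M'M'^\top)^p$. Each term is the expectation of a product of signs, multiplied by $p$ inner products of deterministic vectors. Bound each inner product by the product of the lengths. The expectation is $0$ or $1$, and is at most the corresponding moment of standard Gaussian variables. Thus, with $\beta_{ij}=a_{ij}$ if $a_{ij}\le t$ and $\beta_{ij}=0$ otherwise,
\[
\Ex\|M'\|^{2p}\le\Ex\tr Z^{2p}\le K\,\Ex\|Z\|^{2p}.
\]
The norm $\|Z\|$ is a $\sqrt2\,t$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration and \eqref{eq:bvh} give $(\Ex\|Z\|^{2p})^{1/2p}\le c_4(s+t\sqrt p)\le2c_4sp^{1/4}$, with $c_4$ absolute. Also $K^{1/2p}\le\sqrt e$. By Markov's inequality, $\|M'\|\le2e^{3/2}c_4sp^{1/4}$ except with probability at most $e^{-2p}\le K^{-2}$.
\end{proof}

\section{Results for Specific Networks}

We evaluate the clustered programs in \eqref{eq:programs} in closed form. Unless stated otherwise, all nonzero gains have magnitude one.

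\subsection{Benefits of Removing the Server}

In a star with $K\ge3$ nodes, placing all the weight on the centre maximises every conductance. Hence $\tau_\cl=K-2+1/K$ and $\lambda_\cl=1$. In the complete graph, uniform weights give $\Lambda_Q=2\Pi$. This meets the bounds in the proof of Theorem~\ref{thm:price}(c), so $\tau_\cl=(K-1)/2$ and $\lambda_\cl=2$. For large $K$, rotating the role of head in a single-hop network therefore halves the channel term of the star.

\subsection{Number of Clusters}

Consider the topology of \cite{cwfl} with $C$ equal clusters. Each member is linked only to its designated head, and the $C$ heads are pairwise linked. Moving weight from a member to its head decreases no conductance. By convexity and symmetry, weight $1/C$ on each head is then optimal. A member's link has resistance $C$, and the effective resistance between two heads is $1$. Since $K\tr\Lambda_Q^+$ is the sum of the effective resistances over all unordered pairs \cite{ghosh},
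\[
\tau_\cl=\frac{C(K-C)(K-1)}K+\frac{K(C-1)}{2C}.
\]
For $C\le K/2$, this is of order $CK$. At fixed link gains, the downlink part of the channel term thus grows linearly with the number of clusters.

\subsection{Speed-up with the Number of Clients}

The statistical term $S$ decreases as $1/K$, but the channel term need not. For arbitrary gains, let $D=\max_i\sum_jh_{ij}^2$. Every diagonal design has $\tr\Lambda_Q\le2D$. Hence $\tau_\cl\ge(K-1)^2/(2D)$, and
\[
\Gamma_\cl\ge\frac{d\sigma^2\rho^2}{8PD}.
\]
With the other parameters fixed, a clustered protocol can therefore have an error constant $O(1/K)$ only if $D=\Omega(K)$. On a ring, uniform weights are optimal by symmetry and give $\tau_\cl=K(K^2-1)/24$. By Theorem~\ref{thm:price}(c), the error constant of every linear protocol on a ring then grows at least linearly in $K$.

\section{Conclusions}

For linear protocols under a shared energy budget, two convex design problems govern the asymptotic error of serverless OTA learning. They give the exact constant for $\kappa=1$, and determine it within a factor $(\kappa+3)/2$ in general. Clustering amounts to restricting the design to be diagonal. Under random signs, this restriction costs a factor $O(\sqrt{\log K})$ in the channel term with high probability, and that order is sharp.

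Our results let $T\to\infty$ on a fixed, known network. They do not cover per-client or peak power limits, time-varying channels, or nonlinear codes, which can use noisy feedback quite differently \cite{benyishai}. The exact constant for $\kappa>1$ remains open.

\end{document}
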